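# SPUR: HOW MANY MALICIOUS AGENTS CAN EFFICIENT FEATURE PURIFICATION TOLERATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Vertical Federated Learning (VFL), each agent reports one block of a feature vector. If clean vectors lie in a subspace, the server can try to undo the changes made by malicious agents. Existing defenses use $\ell_{2,1}$ minimization. For wide blocks and a generic subspace of relative dimension $R$, this corrects a fraction $(1-\sqrt R)/2$ of the agents, although the features remain identifiable up to $(1-R)/2$. We show that efficient purification is governed by a third threshold,

$$\alpha_c(R)=\frac{1-R}{1+3R}\quad (R\le \tfrac13),\qquad \alpha_c(R)=\frac12\Big(1-\sqrt{\tfrac{4R-1}{3}}\Big)\quad (R\ge\tfrac13).$$

We give a polynomial-time purifier, SPUR, that reaches $\alpha_c(R)$ for every $R\notin(\frac13,\frac{13}{27})$ and comes within $1/99$ of it otherwise. It returns a constant-size list containing the clean features, and it can do so even when most agents are malicious. Above $\alpha_c(R)$, for every $R$, we construct an attack that low-degree polynomials cannot distinguish from an unrepairable input. Thus the identifiability limit is efficiently attainable when $R\le1/3$, and lies beyond a low-degree barrier when $R>1/3$.

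## 1 INTRODUCTION

In VFL, several agents hold different features of the same instances, and a server predicts from their concatenated embeddings. A malicious agent can report any embedding, or none at all. The server can repair such a report only if the other embeddings contain redundant information.

The RVFR framework (Anonymous) obtains this redundancy from an AutoEncoder. Clean embeddings lie in the range of its last linear layer, and the server *purifies* a report by minimizing the sum of the agents' residual norms. RVFR proves exact recovery under a range-space condition and asks how many malicious agents and missing features can be tolerated. Its condition describes the reach of one convex penalty, which leaves the underlying questions open: *Can an efficient server repair every attack that leaves the features identifiable? Can it do anything against a malicious majority? Where does efficient purification stop?*

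We study these questions for a generic feature subspace and an attacker who knows everything. The answer is simplest for a small fraction of malicious agents. To correct $t$ agents with $k$ features each, the convex method needs about $4tk$ redundant dimensions, and exhaustive search needs $2tk$. Our algorithm needs $3tk$, and our lower bound matches it.

**Technical Contributions:**

- We propose SPUR (Spectral PURification), which strictly improves on $\ell_{2,1}$ purification at every rate $R$. For $R\le1/3$ it corrects every malicious fraction below the identifiability limit. For $R<1/5$ it produces a constant-size list against a malicious majority.
- We extend the guarantee to noisy and missing features. At low rates, fractions $\alpha$ of malicious and $\sigma$ of missing agents are tolerated whenever $2\alpha+\sigma<1-R$, which is optimal.
- We prove a low-degree lower bound at $\alpha_c(R)$ for every $R$. It matches SPUR exactly outside the interval $(\frac13,\frac{13}{27})$.

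## 2 RELATED WORK

**Purification and block-sparse decoding.** RVFR and CoPur (Liu et al., 2022) purify features with a block-sparse penalty, in the tradition of decoding by linear programming (Candès & Tao, 2005). Stojnic et al. (2009) and Stojnic (2009) analyzed this penalty for random subspaces. To our knowledge, their threshold is the best previous polynomial-time guarantee in our setting.

Stronger results are known in two other settings. Reed–Solomon-type codes reach the identifiability limit, but a VFL server does not get to design its subspace. Message passing becomes optimal for wide blocks when the errors are independent of the subspace (Donoho et al., 2013), but our attacker chooses the errors after seeing it.

**List-decodable regression.** Karmalkar et al. (2019) tolerate a malicious majority using polynomially many samples. The closest algorithmic work is Das et al. (2023), which shows that batches, the analogue of our blocks, bring the sample size down to nearly linear. Its sample bound corresponds to a vanishing rate $R$ and gives no sharp threshold. Our search over a few outlying eigenvectors borrows the subspace enumeration idea of Arora et al. (2010).

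**Computational lower bounds.** Diakonikolas et al. (2021; 2026) prove statistical-query lower bounds for corrupted regression with scalar responses. We use the low-degree framework (Kunisky et al., 2019). Our attack draws on moment matching (Diakonikolas et al., 2017) and quiet spectral planting (Bandeira et al., 2021). Kunisky et al. (2024) also use orthogonal invariants for low-degree bounds. Such bounds are evidence of hardness rather than proofs of it, and they can be pessimistic for noiseless problems (Zadik et al., 2022; Compton & Schramm, 2026).

## 3 PRELIMINARIES

**Feature subspace.** There are $M$ agents with $k$ embedded features each, and $N=Mk$. For $x\in\mathbb R^N$, $x_i$ is the block of agent $i$, and $x_A=P_Ax$ keeps the blocks in $A$ and zeroes the others. We write $\mathbb R^A$ for the range of $P_A$ and normalize

$$\|x\|_{2,1}=M^{-1/2}\sum_i\|x_i\|,\qquad\text{so that}\qquad \|x_A\|_{2,1}\le\sqrt{|A|/M}\,\|x_A\|.$$

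As in RVFR's recovery theorems, clean features lie in a known subspace $U=\mathrm{Range}(W_{end})$, where $W_{end}$ is the last layer of the AutoEncoder. The earlier layers may be arbitrary and nonlinear. The *rate* is $R=\dim U/N$ and the *redundancy* is $\delta=1-R$. Let $P$ be the orthogonal projection onto $U$, and put $P^\perp=I-P$ and $Q=P-RI$.

We call $U$ *generic* if it is uniformly distributed, as it is when $W_{end}$ has independent Gaussian entries. Rates and fractions of agents are fixed as $M\to\infty$, and we suppress rounding to integers.

**Convex purification.** Minimizing $\|h-l\|_{2,1}$ over $l\in U$ corrects every attack by $\alpha M$ agents exactly when

$$\|v_B\|_{2,1}<\|v_{B^c}\|_{2,1}\qquad\text{for all } v\in U\setminus\{0\},\ |B|=\alpha M. \tag{1}$$

This is RVFR's range-space condition. Its reach is known.

**Theorem 1.** (Convex threshold (Stojnic, 2009)) Let $\alpha<1/2$ and $\delta>4\alpha(1-\alpha)$, that is, $\alpha<(1-\sqrt R)/2$. For sufficiently large $k$, a generic $U$ satisfies Eq. 1 with probability tending to one.

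Appendix A.1 recalls why this is sharp. For comparison, the condition $\alpha<\alpha_c(R)$ reads

$$\delta>3\alpha(1-\alpha)\ \text{ if }\alpha\le\tfrac13,\qquad \delta>\frac{4\alpha}{1+3\alpha}\ \text{ if }\alpha\ge\tfrac13 .$$

## 4 SPECTRAL PURIFICATION (SPUR)

### 4.1 Threat Model

The attacker knows $U$, the clean vector $l^*\in U$ and the algorithm.

**Adversarial attack:** The attacker chooses a set $B$ of at most $\alpha M$ agents and replaces their blocks arbitrarily. The server receives $h$. We write $G=B^c$ and $\gamma=1-\alpha$. Benign reports may be noisy, with total error $\xi=\|(h-l^*)_G\|$ unknown to the server.

**Combined attack:** The attacker also removes the blocks of another $\sigma M$ agents. In this case $G$ consists of the benign agents who report.

### 4.2 Inference Procedure of SPUR

SPUR is a search tree of constant depth and branching. Let $g=(\sqrt\delta-\sqrt\alpha)/4$, $\theta=g^2/16$ and $\zeta=g^2/2$. The analysis fixes a small constant $\varepsilon\le g$ and a large constant $J$. Starting from the active set $A=\{1,\dots,M\}$, each branch runs $\lfloor\alpha/\zeta\rfloor+2$ rounds of three stages.

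Stage 1 (**Convex initialization**): Compute $\hat l\in\arg\min_{l\in U}\|(h-l)_A\|_{2,1}$.

Stage 2 (**Spectral refinement**): Repeat the following $J$ times, using all $M$ agents. Let $m=h-\hat l$ and $\rho_i=m_i/\|m_i\|$, taking any unit vector if $m_i=0$. Define the isometry $D:\mathbb R^M\to\mathbb R^N$ by $(Dx)_i=x_i\rho_i$, and form the $M\times M$ matrix

$$T=D^{\mathsf T}QD .\tag{2}$$

Let $E$ be the span of the all-ones vector and the eigenvectors of $T$ with eigenvalues outside $[-\varepsilon,\varepsilon]$. Put $\mathcal X=PDE\subseteq U$. Branch over the updates $\hat l\leftarrow\hat l+t\sqrt M\,y$, where

- $t$ is an order statistic of $(\|m_i\|)_i$ whose rank is a multiple of $\lfloor\theta M\rfloor$;
- $y$ belongs to a $(\theta\varepsilon/2)$-net of the ball of radius $1/\theta$ in $\mathcal X$.

Stage 3 (**Agent eviction**): Remove from $A$ the $\zeta M$ agents with the largest $\|h_i-\hat l_i\|$.

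The output $\mathcal L$ consists of all estimates $\hat l$ visited.

## 5 THEORETICAL ANALYSIS OF SPUR

Let $\alpha_0(R)=\alpha_c(R)$ for $R\notin(\frac13,\frac{13}{27})$, and let $\alpha_0(R)=(1-R)/(1+3R)$ inside that interval. There the difference $\alpha_c-\alpha_0$ increases from $0$ to $1/99$.

**Theorem 2.** (Efficient purification up to the threshold) Fix $R\in(0,1)$ and $\alpha<\alpha_0(R)$. There are constants $k_0,C,c>0$ and a setting of SPUR's parameters, depending only on $R$ and $\alpha$, with the following property. If $k\ge k_0$, $M\ge C$ and $U$ is generic, then with probability at least $1-e^{-cN}$, simultaneously for all $h\in\mathbb R^N$:

1. SPUR solves at most $C$ convex programs, computes at most $C$ eigendecompositions, and returns at most $C$ vectors.
2. For every $l^*\in U$ and every $G$ with $|G|\ge(1-\alpha)M$,
$$\min_{\hat l\in\mathcal L}\|\hat l-l^*\|\le C\,\|(h-l^*)_G\| .$$

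In particular, $\mathcal L$ contains every vector of $U$ that agrees with $h$ on $(1-\alpha)M$ agents.

The proof is in Appendices A.2–A.4. It rests on two facts. Whatever directions the attacker induces, $T$ has only boundedly many outlying eigenvalues. Below the threshold, the current error $l^*-\hat l$ must correlate with the small space $\mathcal X$ that they define.

**Remark 1.** For $\alpha<(1-R)/(1+3R)$, genericity is used only through the two deterministic conditions of Lemma 1. The guarantee holds for any subspace that satisfies them.

**Theorem 3.** (Unique recovery under combined attacks) Suppose that $2\alpha+\sigma<1-R$ and $\frac{\alpha}{1-\sigma}<\alpha_0\big(\frac R{1-\sigma}\big)$. For sufficiently large $k$ and $M$, with probability at least $1-e^{-cN}$ over a generic $U$, a polynomial-time algorithm returns a single $\hat l$ with $\|\hat l-l^*\|\le C\xi$ under every combined attack. When $R\le(1-\sigma)/3$, the second hypothesis follows from the first. When $2\alpha+\sigma>1-R$, no algorithm has this guarantee for any subspace.

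The proof is in Appendix A.5. We turn to the lower bound. The residual $P^\perp h$ determines whether a report can be repaired, so the attacker's aim is to make this residual look like noise.

**Theorem 4.** (Low-degree hardness above the threshold) Fix $R\in(0,1)$, $\alpha_c(R)<\alpha<1-R$ and $\varepsilon_0>0$. Let $1\le k\le M^{1/2-\varepsilon_0}$ and let $U$ be generic. There is a randomized polynomial-time attack producing an error $e$, supported on $\alpha M$ agents, with the following property. Consider two laws for a pair $(P,s)$:

- under $\mathbb P_1$, $s=P^\perp e/\|P^\perp e\|$;
- under $\mathbb P_0$, $s$ is a uniform unit vector in $U^\perp$.

Then for some $c>0$, all large $M$, and every polynomial $F(P,s)$ of degree at most $M^c$,

$$|\mathbb E_1F-\mathbb E_0F|\le M^{-c}\sqrt{\mathrm{Var}_0F}.$$

The proof is in Appendix A.6. The attacker matches two spectral moments of an unrepairable residual, which becomes possible at $\alpha_c(R)$.

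**Remark 2.** Under $\mathbb P_1$, the report $h=s$ agrees with $-Pe/\|P^\perp e\|\in U$ on every benign agent. Under $\mathbb P_0$, almost surely no vector of $U$ agrees with $s$ on that many agents, because $\dim P^\perp\mathbb R^B\le\alpha N<\dim U^\perp$. A purifier with the guarantee of Theorem 2 would therefore distinguish the two laws almost perfectly. The subspace is exactly generic under both laws.

## 6 COMPARISON OF THRESHOLDS

The table evaluates the formulas above. Each entry is a malicious fraction. Above the last column, a list of candidates is unavoidable.

| Rate $R$ | $\ell_{2,1}$ purification | SPUR | Low-degree barrier | Identifiability |
|---|---|---|---|---|
| 0.10 | 0.342 | 0.692 | 0.692 | 0.450 |
| 0.25 | 0.250 | 0.429 | 0.429 | 0.375 |
| 1/3 | 0.211 | 0.333 | 0.333 | 0.333 |
| 0.40 | 0.184 | 0.273 | 0.276 | 0.300 |
| 0.50 | 0.146 | 0.211 | 0.211 | 0.250 |
| 0.90 | 0.026 | 0.035 | 0.035 | 0.050 |

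## 7 CONCLUSIONS

We gave a purifier that passes the convex threshold at every rate, and a low-degree lower bound that matches it outside one interval of rates. Together they identify $R=1/3$ as the point where a gap opens between identifiability and efficient recovery. We have not closed the remaining difference, of less than $1/99$, for $\frac13<R<\frac{13}{27}$. The constants in SPUR are large, and we make no claim about its practical speed.

## REFERENCES

Anonymous. RVFR: Robust vertical federated learning via feature subspace recovery. Manuscript under double-blind review.

A. Abdesselam and V. Rivasseau. Trees, forests and jungles: a botanical garden for cluster expansions. In *Constructive Physics*, 1995.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

A. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.

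D. Brydges and T. Kennedy. Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 1987.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. ÉNS*, 2014.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

A. Das, A. Jain, W. Kong, and R. Sen. Efficient list-decodable regression using batches. *ICML*, 2023.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

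I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. *NeurIPS*, 2021.

I. Diakonikolas, C. Gao, D. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.

M. Eaton. *Group Invariance Applications in Statistics*. 1989.

Z. Fan, Y. Sun, and Z. Wang. Principal components in linear mixed models with general bulk. *Ann. Statist.*, 2021. arXiv:1903.09592.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.

S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

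D. Kunisky, C. Moore, and A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.

J. Liu, C. Xie, S. Koyejo, and B. Li. CoPur: Certifiably robust collaborative inference via feature purification. *NeurIPS*, 2022.

A. Nica and R. Speicher. On the multiplication of free $N$-tuples of noncommutative random variables. *Amer. J. Math.*, 1996.

M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679, 2009.

M. Stojnic, F. Parvaresh, and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. *IEEE Trans. Signal Process.*, 2009.

K. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 1980.

H. Weyl. *The Classical Groups*. 1939.

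I. Zadik, M. J. Song, A. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## A APPENDIX

### A.1 Standard Facts

Throughout, $0<\alpha<\delta$ and $|B|=\alpha M$. Put

$$a=(\sqrt{\delta\gamma}-\sqrt{\alpha R})^2,\qquad b=(\sqrt{\delta\gamma}+\sqrt{\alpha R})^2,\qquad q(\lambda)=(\lambda-a)(b-\lambda).$$

Then $a+b=2\delta+2\alpha-4\alpha\delta$, $ab=(\delta-\alpha)^2$ and $(1-a)(1-b)=(R-\alpha)^2$. Let $\varpi$ be the measure on $[a,b]$ with density $\sqrt{q(\lambda)}/(2\pi\lambda(1-\lambda))$. We use the following facts about a generic $P$.

**(F1) Concentration.** A function of $P$ that is 1-Lipschitz in Frobenius norm deviates by $t$ from its mean, or its median, with probability at most $Ce^{-cNt^2}$.

**(F2) Strong asymptotic freeness.** Let $Y_N$ be a fixed number of deterministic real diagonal matrices of bounded norm, and let $p$ be a projection of trace $R$ that is free from them. For a fixed self-adjoint polynomial $f$, with probability tending to one the spectrum of $f(P,Y_N)$ is within any fixed distance of the spectrum of $f(p,Y_N)$. See Collins & Male (2014) for the unitary case. The real case follows from Fan et al. (2021, arXiv Section 4.2), because with high probability $P$ is a fixed continuous function of $WW^{\mathsf T}/N$, where $W$ is a rectangular off-diagonal block of a GOE matrix. Normalized traces agree with their free values up to $O(1/N)$ in $L^2$ (Collins & Śniady, 2006).

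**(F3) Two projections** (Wachter, 1980). In the free model:

- The spectral law $\nu$ of $p^\perp P_Bp^\perp$ on the range of $p^\perp$ is $\varpi/\delta$, plus atoms $(\delta-\alpha)/\delta$ at $0$ and $(\alpha-R)_+/\delta$ at $1$. Its first two moments are $\alpha$ and $\alpha^2+\delta\alpha\gamma$.
- The law of $P_GpP_G$ on the range of $P_G$ is $\varpi/\gamma$, plus atoms $(\delta-\alpha)/\gamma$ at $0$ and $(R-\alpha)_+/\gamma$ at $1$.
- If $\alpha<R$, then $P_Bp^\perp P_B$ has spectrum $[a,b]$ on the range of $P_B$.

These facts show that Theorem 1 is sharp. If $\alpha<1/2$ and $\alpha<\delta<4\alpha\gamma$, then $a<\alpha$. Fix $B$ and take a unit $v\in U$ minimizing $\|v_G\|$. Then $\|v_G\|^2\le a+o(1)$, and $v_B$ has a uniformly distributed direction. Hence $\|v_G\|_{2,1}\le\sqrt{\gamma a}+o(1)$ and $\|v_B\|_{2,1}\ge(1-1/k)\sqrt{\alpha(1-a)}-o(1)$. This violates Eq. 1 for large $k$.

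### A.2 Regularity of a Generic Subspace

**Lemma 1.** For every $\varepsilon>0$ there is $L$ such that, for large $k$ and $M$, the following hold with probability at least $1-e^{-cN}$.

(i) $\|v\|_{2,1}\ge(\sqrt\delta-\varepsilon)\|v\|$ for all $v\in U$.

(ii) For every choice of unit vectors $\rho_1,\dots,\rho_M$, the matrix in Eq. 2 has at most $2L$ eigenvalues outside $[-\varepsilon,\varepsilon]$.

*Proof.* (i) For a standard Gaussian $z$ and a unit vector $x$,

$$\langle z,x\rangle\le\sqrt N\,\|x\|_{2,1}+\Big(\sum_i(\|z_i\|-\sqrt k)^2\Big)^{1/2}.$$

Since $\mathbb E(\|z_i\|-\sqrt k)^2\le2$, the unit vectors violating the inequality in (i) have Gaussian width at most $(\sqrt\delta-\varepsilon+\sqrt{2/k})\sqrt N$. By Gordon (1988), a uniform subspace of codimension $\delta N$ misses a set of width at most $(\sqrt\delta-\varepsilon/2)\sqrt N$ with probability $1-e^{-cN}$.

(ii) For $Y\in\mathbb R^{M\times L}$ with orthonormal columns, let $Z(\rho,Y)=\mathrm{tr}(Y^{\mathsf T}TY)/L$. This has mean zero and is $L^{-1/2}$-Lipschitz in $P$. By (F1), $|Z|>\varepsilon/2$ has probability at most $Ce^{-c\varepsilon^2LN}$.

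Changing $(\rho,Y)$ changes $Z$ by at most $2\max_i\|\rho_i-\rho_i'\|+2\|Y-Y'\|_{op}$. A net of size $(C/\varepsilon)^{N+ML}$ therefore gives $\sup|Z|\le\varepsilon$ once $L$ and $k$ exceed $C\varepsilon^{-2}\log(C/\varepsilon)$. This rules out $L$ eigenvalues above $\varepsilon$, and likewise $L$ eigenvalues below $-\varepsilon$. □

With $\varepsilon\le g$, part (i) implies

$$\|v_{S^c}\|_{2,1}\ge2g\|v\|\qquad\text{for all }v\in U,\ |S|\le(\alpha+g^2)M.\tag{3}$$

At high rates we need one more property. For the rest of this subsection let $R\ge13/27$, so that $\alpha_c\le2/9$, and let $\alpha<\alpha_c$. Define

$$\mu=\frac{\alpha^2}{\delta(\delta-2\alpha+\alpha^2)},\qquad \kappa=\frac{\alpha(\delta-3\alpha\gamma)}{\delta-2\alpha+\alpha^2},\qquad w(\lambda)=1+\mu(R-\lambda).$$

Since $\delta>3\alpha\gamma>2\alpha$, both $\mu$ and $\kappa$ are positive, and $w>0$ on $[0,1]$. Choose a closed interval $\mathcal I\subset(0,1)$, containing $[a,b]$ in its interior, on which $\mu q(\lambda)+\kappa\lambda>0$. Set

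$$\phi(\lambda)=\frac1{w(\lambda)}+\frac{\alpha^2(1-\lambda)}{\mu q(\lambda)+\kappa\lambda}\quad(\lambda\in\mathcal I),\qquad\phi(1)=\frac1{w(1)},\qquad\phi(0)=0,$$

and extend $\phi$ to $[0,1]$ so that $\sqrt\phi$ is Lipschitz.

By the cosine–sine decomposition, $U$ almost surely has an orthonormal basis $\sqrt{\lambda_j}\,u_j+\sqrt{1-\lambda_j}\,u_j'$ with all $\lambda_j>0$. Here the $u_j\in\mathbb R^G$ are orthonormal, and the $u_j'$ with $\lambda_j<1$ form an orthonormal basis of $\mathbb R^B$. The next lemma bounds how unevenly a vector of $U$ can be spread over the benign agents.

**Lemma 2.** Let $R\ge13/27$ and let $\alpha<\alpha_c(R)$ be sufficiently close to $\alpha_c(R)$. There is $\eta>0$ such that, for large $k$ and $M$, the following holds with probability at least $1-e^{-cN}$. For every $B$, all $\lambda_j$ lie in $\mathcal I\cup\{1\}$, and every $v\in U$ with $v_G=\sum_jX_ju_j$ satisfies

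$$\|v_G\|^2-\frac{\|v_G\|_{2,1}^2}{\gamma}\le(1-\eta)\sum_j\frac{X_j^2}{\phi(\lambda_j)}.\tag{4}$$

*Proof.* **A) A trace is less than one.** Let $\Phi=\phi(P_GPP_G)$, acting on $\mathbb R^G$. By (F3), its normalized trace in the free model is

$$\tau=\frac{R-\alpha}{\gamma w(1)}+\frac1\gamma\int\phi\,d\varpi\le\frac{R-\alpha}{\gamma w(1)}+\frac1\gamma\int\frac{d\varpi}{w}+\frac{\alpha^2}{2\mu\gamma\sqrt{ab}}.\tag{5}$$

We dropped $\kappa\lambda$ and used $\int_a^b d\lambda/(\lambda\sqrt q)=\pi/\sqrt{ab}$. The right side is continuous in $\alpha$, so it suffices to evaluate it at $\delta=3\alpha\gamma$. There $1/\mu=3\gamma(1-2\alpha)$ and $w=\mu(\lambda_0-\lambda)$, where $\lambda_0=(2-3\alpha)^2$. Moreover,

$$\sqrt{ab}=\alpha(2-3\alpha),\qquad\lambda_0-1=3(R-\alpha)=3\gamma(1-3\alpha),\qquad(\lambda_0-a)(\lambda_0-b)=4\lambda_0\gamma^2(1-3\alpha).$$

The first term on the right of Eq. 5 equals $1-2\alpha$, and the last equals $\frac{3\alpha(1-2\alpha)}{2(2-3\alpha)}$. For real $z\notin[a,b]$,

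$$\frac1\pi\int_a^b\frac{\sqrt{q}\,d\lambda}{|z-\lambda|}=\Big|z-\frac{a+b}2\Big|-\sqrt{(z-a)(z-b)}.$$

Partial fractions therefore give the middle term as

$$\frac1{2\mu\gamma}\Big[-\frac{\sqrt{ab}}{\lambda_0}-\frac{R-\alpha}{\lambda_0-1}+\frac{\sqrt{(\lambda_0-a)(\lambda_0-b)}}{\lambda_0(\lambda_0-1)}\Big].$$

The three terms sum to

$$(1-2\alpha)\Big(\frac12+\frac1{(2-3\alpha)\sqrt{1-3\alpha}}\Big).$$

This is less than one exactly when $8-51\alpha+57\alpha^2+72\alpha^3-108\alpha^4>0$. The polynomial decreases on $[0,2/9]$ and equals $2/243$ at $2/9$. Hence $\tau<1$.

**B) An operator inequality.** Let $\Theta$ multiply block $i\in G$ by a weight $\vartheta_i>0$, and let $\bar\vartheta$ be the mean weight. We claim that in the free model

$$\Phi^{1/2}(I-\bar\vartheta\,\Theta^{-1})\Phi^{1/2}\preceq\tau I.\tag{6}$$

Since $p$ is free from the algebra containing $P_G$ and $\Theta$, the compression $P_GpP_G$ is free from $\Theta$ in the compressed algebra (Nica & Speicher, 1996). Represent $\Phi$ and $\Theta$ on their free product Hilbert space. Let $\Pi$ project onto the span of the vacuum and the reduced words whose first letter comes from the algebra of $\Phi$. Then

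$$\Pi\Theta\Pi=\bar\vartheta\,\Pi,\qquad\Pi^\perp\Phi\,\Pi^\perp=\tau\,\Pi^\perp.$$

The first identity gives $\Theta^{1/2}\Pi\Theta^{1/2}\preceq\bar\vartheta I$, hence $I-\bar\vartheta\Theta^{-1}\preceq\Pi^\perp$. The second gives $\Phi^{1/2}\Pi^\perp\Phi^{1/2}\preceq\tau I$. This proves Eq. 6.

**C) Uniformity.** Fix a small $\beta>0$ with $1/\beta$ an integer, and restrict the weights to $\{\beta,2\beta,\dots,1/\beta\}$. For the random matrix, the top eigenvalue of the left side of Eq. 6 is Lipschitz in $P$. Apply (F2), approximating $\sqrt\phi$ by polynomials. Since (F2) holds along every sequence of choices of $B$ and $\Theta$, the median of this eigenvalue is at most $\tau+o(1)$, uniformly.

By (F1), the eigenvalue exceeds $\tau+\beta$ with probability at most $e^{-cN}$. There are at most $(1+\beta^{-2})^M$ choices of $(B,\Theta)$, so for large $k$ the bound holds for all of them at once. The $\lambda_j<1$ are the eigenvalues of $P_BP^\perp P_B$ on $\mathbb R^B$. The same argument and (F3) place them all in $\mathcal I$.

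Now write $v_G=\Phi^{1/2}z$ with $\|z\|^2=\sum_jX_j^2/\phi(\lambda_j)$. Put $t_i=\sqrt{|G|}\,\|v_i\|/\|v_G\|$, and let $\bar t\le1$ be the mean of $t_i$ over $G$. Obtain $\vartheta_i$ by rounding $t_i$ up to a positive multiple of $\beta$ and capping it at $1/\beta$. Since $t_i^2$ has mean one, both $\bar\vartheta$ and the mean of $t_i^2/\vartheta_i$ are at most $\bar t+\beta$. Therefore

$$(1-\bar t^{\,2}-3\beta)\|v_G\|^2\le(\tau+\beta)\|z\|^2 .$$

Finally, $\bar t^{\,2}\|v_G\|^2=\|v_G\|_{2,1}^2/\gamma$ and $\|v_G\|^2\le(\max\phi)\|z\|^2$. Taking $\beta$ small gives Eq. 4. □

### A.3 The Error Correlates with the Outlying Eigenvectors

**Lemma 3.** Assume Lemma 1(i) for a sufficiently small $\varepsilon$. Assume also either that $\alpha<(1-R)/(1+3R)$, or that the setting and conclusion of Lemma 2 hold. Let $v\in U$ and $m\in\mathbb R^N$ satisfy $\|(m-v)_G\|\le\varepsilon\|v\|$. Then the space $\mathcal X$ built from $m$ in Stage 2 satisfies $\|P_{\mathcal X}v\|\ge\varepsilon\|v\|$.

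*Proof.* Normalize $\|v\|=1$ and suppose that $\|P_{\mathcal X}v\|<\varepsilon$. Let $x=D^{\mathsf T}v$ and $f=Dx$, so that $f_i$ is the projection of $v_i$ onto $\rho_i$.

For a unit $y\in E$ we have $\langle x,y\rangle=\langle v,PDy\rangle<\varepsilon$, so $\|P_Ex\|<\varepsilon$. By the definition of $E$, this gives $|\sum_ix_i|\le\varepsilon\sqrt M$ and $\|Tx\|\le2\varepsilon$. Since $m_i$ is parallel to $\rho_i$, we also have $\|f_i-v_i\|\le\|m_i-v_i\|$ and $\big|x_i-\|v_i\|\big|\le2\|m_i-v_i\|$. It follows that

$$\|f_G-v_G\|\le\varepsilon,\qquad\langle f_B,v_B-f_B\rangle=0,\qquad|\langle f_G,Qf\rangle|,\ |\langle f_B,Qf\rangle|\le2\varepsilon,\tag{7}$$

$$\|v_G\|_{2,1}\le M^{-1/2}\sum_{i\in G}x_i+2\varepsilon\le\sqrt\alpha\,\|f_B\|+3\varepsilon.\tag{8}$$

**A) The case $\alpha<(1-R)/(1+3R)$.** This hypothesis is equivalent to $\delta\gamma>4\alpha R$, and hence to $a>\alpha R$. By Eq. 7,

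$$\|f\|^4=\langle f,v\rangle^2\le\|Pf\|^2\le R\|f\|^2+4\varepsilon.$$

Eqs. 3 and 7 give $\|f\|\ge g$, so $\|f\|^2\le R+O(\varepsilon)$.

Put $t=\|v_G\|_{2,1}/\sqrt\gamma\le\|v_G\|$. Lemma 1(i) gives $\sqrt\gamma\,t+\sqrt\alpha\sqrt{1-t^2}\ge\sqrt\delta-\varepsilon$. The left side is $\sin(\arcsin t+\arcsin\sqrt\alpha)$, while $\sqrt a=\sin(\arcsin\sqrt\delta-\arcsin\sqrt\alpha)$. Hence $t\ge\sqrt a-O(\varepsilon)$. By Eqs. 7 and 8,

$$\|f\|^2\ge t^2+\frac{\gamma t^2}{\alpha}-O(\varepsilon)\ge\frac a\alpha-O(\varepsilon).$$

For small $\varepsilon$, the two bounds on $\|f\|^2$ contradict $a>\alpha R$.

**B) The high-rate case.** Replace $f_G$ by $v_G$. This changes the inner products in Eq. 7 by $O(\varepsilon)$. Consider

$$\mathcal J=2\alpha(1+\mu R)\langle f_B,v_B-f_B\rangle+\gamma\mu\langle f_G,Qf\rangle-(1+\alpha)\mu\langle f_B,Qf\rangle+\alpha\|f_B\|^2-\gamma\|v_G\|^2 .$$

Let $\Sigma=\sum_jX_j^2/\phi(\lambda_j)$. Eqs. 7, 8 and 4 give

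$$\mathcal J\ge\|v_G\|_{2,1}^2-\gamma\|v_G\|^2-O(\varepsilon)\ge-\gamma(1-\eta)\Sigma-O(\varepsilon).\tag{9}$$

Write $f_B=\sum_jY_ju_j'$, with $Y_j=0$ when $\lambda_j=1$. Dropping the index $j$, its contributions to the three inner products in $\mathcal J$ are

$$\sqrt{\tfrac{1-\lambda}\lambda}\,XY-Y^2,\qquad(\lambda-R)X^2+\sqrt{\lambda(1-\lambda)}\,XY,\qquad\sqrt{\lambda(1-\lambda)}\,XY+(\delta-\lambda)Y^2 .$$

Completing the square, its contribution to $\mathcal J$ is

$$-\gamma w(\lambda)\Big(X-\frac\alpha\gamma\sqrt{\tfrac{1-\lambda}{\lambda}}\,Y\Big)^2+\frac{\mu\lambda^2-\big(\alpha+\mu(\delta+2\alpha R)\big)\lambda+\alpha^2(1+\mu R)}{\gamma\lambda}\,Y^2 .$$

The definitions of $\mu$ and $\kappa$ give $\alpha^2(1+\mu R)=\mu ab$ and $\alpha+\mu(\delta+2\alpha R)=\mu(a+b)+\kappa$. The last numerator is therefore $-(\mu q(\lambda)+\kappa\lambda)$. By Cauchy–Schwarz, the contribution is at most $-\gamma X^2/\phi(\lambda)$ for $\lambda\in\mathcal I$, and it equals this value for $\lambda=1$.

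Thus $\mathcal J\le-\gamma\Sigma$, and Eq. 9 yields $\eta\Sigma=O(\varepsilon)$. But $\Sigma\ge\|v_G\|^2/\max\phi\ge4g^2/\max\phi$ by Eq. 3. This is a contradiction for small $\varepsilon$. □

### A.4 Proof of Theorem 2

*Proof.* Increasing $\alpha$ and passing to a subset of $G$ only strengthens the claim. We may therefore assume that $|G|=\gamma M$ and, when $R\ge13/27$, that Lemma 2 applies. Fix $\varepsilon$ as in Lemma 3. Work on the event of Lemma 1 and, when $R\ge13/27$, that of Lemma 2. Then $\dim\mathcal X\le2L+1$ at every node, so the tree has constant size. This proves part 1.

For part 2, suppose that every visited estimate has error $v=l^*-\hat l$ with $\varepsilon\|v\|>\xi$. We derive a contradiction.

**A) Refinement contracts the error.** Since $(m-v)_G=(h-l^*)_G$, Lemma 3 applies at every node. Let $t_i=\sqrt M\|m_i\|/\|v\|$ for $i\in G$, and $t_i=0$ otherwise. The mean of $t_i^2$ is at most $4$, and the mean of $t_i$ is at least $g$ by Eq. 3. Values outside $[\theta,1/\theta]$ contribute at most $5\theta\le g/2$ to the latter mean. By Cauchy–Schwarz, at least $g^2M/16=\theta M$ values lie inside this interval.

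One of the order statistics tried in Stage 2 therefore satisfies $\theta\|v\|\le t\sqrt M\le\|v\|/\theta$. For this $t$, some net point has $\|t\sqrt M\,y-P_{\mathcal X}v\|\le\varepsilon\|v\|/2$. The squared error of that child is at most $(1-\varepsilon^2/2)\|v\|^2$. We follow such a child at each step.

**B) Eviction removes few benign agents.** We show inductively that each round on this branch evicts at most $\zeta^2M$ benign agents. There are at most $1/\zeta$ rounds, so the induction hypothesis gives $|G\setminus A|\le\zeta M$.

Let $e=h-l^*$. Let $S$ consist of the $\zeta M$ agents in $A$ with the largest $\|e_i\|$, and put $t_*=\min_{i\in S}\|e_i\|$. After Stage 1 we have $\|(e+v)_A\|_{2,1}\le\|e_A\|_{2,1}$. The complement of $A\setminus S$ has at most $(\alpha+2\zeta)M=(\alpha+g^2)M$ elements. Eq. 3 and the triangle inequality give

$$2g\|v\|\le\|v_{A\setminus S}\|_{2,1}\le\|v_S\|_{2,1}+2\|e_{A\setminus S}\|_{2,1}\le g\|v\|+2t_*\sqrt M .$$

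Hence $0<\|v\|\le2t_*\sqrt M/g$. For a large enough constant $J$, the error after Stage 2 satisfies $\xi<\|v\|\le(\zeta/5)\,t_*\sqrt M$.

Consider the resulting residual $m=e+v$. By Markov's inequality, at most $4\zeta^2M/25$ agents of $S$ have $\|m_i\|<t_*/2$. So at most that many evicted agents have residual below $t_*/2$. Since $\|m_G\|\le\xi+\|v\|$, at most $16\zeta^2M/25$ benign agents have residual at least $t_*/2$. Adding the two counts completes the induction.

After $\lfloor\alpha/\zeta\rfloor+2$ rounds, more than $(\alpha+\zeta)M$ agents have been evicted. At most $\alpha M$ of them are malicious and at most $\zeta M$ are benign, which is a contradiction. So some visited estimate has $\|v\|\le\xi/\varepsilon$. □

### A.5 Proof of Theorem 3

*Proof.* For a fixed set $\Omega$ of $(1-\sigma)M$ observed agents, $P_\Omega U$ is a generic subspace of $\mathbb R^\Omega$ of rate $R/(1-\sigma)$. For large $k$, a union bound over at most $2^M$ sets makes Theorem 2 hold for every $\Omega$. By Lemma 1(i), with $\varepsilon$ small,

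$$\|v\|\le C\|v_{S^c}\|\qquad\text{for all }v\in U,\ |S|\le(2\alpha+\sigma)M.\tag{10}$$

In particular, each candidate in $P_\Omega U$ lifts uniquely to $U$.

Return the candidate $\hat l$ whose $(1-\sigma-\alpha)M$ smallest observed residual blocks have the least total Euclidean norm. By Theorem 2, this norm is $O(\xi)$. The intersection of those blocks with $G$ omits at most $(2\alpha+\sigma)M$ agents, and $\hat l-l^*$ has norm $O(\xi)$ on it. Eq. 10 gives the claimed error bound.

If $R'=R/(1-\sigma)\le1/3$, then $\alpha_0(R')\ge(1-R')/2>\alpha/(1-\sigma)$, so the second hypothesis is automatic.

If $2\alpha+\sigma>1-R$, counting dimensions gives a nonzero $v\in U$ supported on at most $(2\alpha+\sigma)M$ agents. Remove $\sigma M$ of these blocks and split the rest into two coalitions. The clean vectors $0$ and $v$ can then produce the same report. □

### A.6 Proof of Theorem 4

*Proof.* **A) The attack.** We first find polynomials $\psi_1,\psi_2$ with $\psi_1^2+\psi_2^2\ge c_0>0$ such that $\omega(\lambda)=\lambda^2(\psi_1^2+\psi_2^2)$ satisfies

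$$\int\lambda^j\omega\,d\nu=\int\lambda^j\,d\nu\qquad(j=0,1,2).\tag{11}$$

Every nonnegative univariate polynomial is a sum of two squares. So the vectors of left sides, over all $\psi_1,\psi_2$, form a convex cone in $\mathbb R^3$. It suffices to show that the vector of right sides is interior to this cone, since we may then reserve a small constant summand $c_0$.

Suppose it is not. Separation and polynomial approximation give a nonzero polynomial $u$ of degree at most two, with $u\ge0$ on $\mathrm{supp}\,\nu\setminus\{0\}$ and $\int u\,d\nu\le0$. Necessarily $u(0)<0$. Since $u$ has at most two roots, $u\ge0$ on all of $[a,b']$, where $b'=\max\mathrm{supp}\,\nu$. By the Markov–Lukács theorem, $u$ is a square plus a nonnegative multiple of $(\lambda-a)(b'-\lambda)$. We reach a contradiction by showing that this last polynomial has positive integral.

- If $\alpha>R$, then $b'=1$ and the integral is $\gamma(\alpha R-a)$. It is positive because $\alpha>\alpha_c\ge(1-R)/(1+3R)$.
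- If $\alpha\le R$, then $R>1/3$ and $b'=b$, and the integral is $\delta(3\alpha\gamma-\delta)$. It is positive because $\alpha_c<\alpha<2/3<1-\alpha_c$.

The attacker draws $B$ uniformly, independently of $P$, together with independent standard Gaussian vectors $g_1,g_2$. With $K=P^\perp P_BP^\perp$, it sets

$$e=P_BP^\perp\big(\psi_1(K)g_1+\psi_2(K)g_2\big).$$

Given $P$ and $B$, the vector $\tilde s=P^\perp e$ is Gaussian with covariance $\omega(K)$. By (F2) and Eq. 11, $\tilde s^{\mathsf T}K^j\tilde s/(\delta N)=\int\lambda^jd\nu+O(N^{-1/2})$ in $L^2$ for $j=0,1,2$. The same estimate holds for the ratio $s^{\mathsf T}K^js$, which lies in $[0,1]$.

Put $\Delta=P_B-\alpha I$. We have $s^{\mathsf T}\Delta Q\Delta s=\delta\|\Delta s\|^2-\|(K-\alpha)s\|^2$, and by (F3) both terms are close to $\delta\alpha\gamma$. Hence

$$s^{\mathsf T}\Delta s=O(N^{-1/2}),\qquad s^{\mathsf T}\Delta Q\Delta s=O(N^{-1/2})\qquad\text{in }L^2(\mathbb P_1).\tag{12}$$

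**B) Traceless expansion.** Both laws are invariant under $s\mapsto-s$, so we may assume that $F$ is even in $s$. Let $Z_{d,j}=Q^{\otimes d}\otimes s^{\otimes2j}$, a tensor of order $2n$ where $n=d+j$. Call a tensor *traceless* if every contraction of two indices vanishes.

Every tensor is a traceless tensor plus terms containing a factor $I$. Contracting two indices of $Z_{d,j}$ lowers $n$, because

$$\mathrm{tr}\,Q=0,\qquad Q^2=(\delta-R)Q+R\delta I,\qquad Qs=-Rs,\qquad\|s\|=1.$$

By induction, $F$ is a constant plus $\sum_{1\le d+j\le M^c}\langle A_{d,j},Z_{d,j}\rangle$, where each $A_{d,j}$ is traceless and has the symmetries of $Z_{d,j}$.

Orthogonally invariant tensors are spanned by pairings of indices (Weyl, 1939). A pairing between tensors of unequal order must contract two indices of the larger one. So terms with different $n$ are orthogonal under $\mathbb P_0$, and the constant is $\mathbb E_0F$.

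**C) The variance controls the coefficients.** We claim that

$$\|A_{d,j}\|\le(Cn)^{Cn}N^{d/2+j}\sqrt{\mathrm{Var}_0F}.\tag{13}$$

Fix $n$, and give the tuples $(A_{d,j})_{d+j=n}$ the squared norm $\sum N^{-d-2j}\|A_{d,j}\|^2$. The quadratic form $\mathbb E_0\big(\sum\langle A_{d,j},Z_{d,j}\rangle\big)^2$ is orthogonally invariant. Its lowest eigenspace, once complexified, therefore contains a highest weight vector.

Highest weights of traceless tensors of order $2n$ are partitions of $2n$ (Weyl, 1939), so this vector involves only the first $n'=4n$ coordinates. Taking its real or imaginary part, it suffices to bound the form from below on real tensors supported on those coordinates.

Let $H$ be the leading $n'\times n'$ block of $P$, and let $z$ consist of the first $n'$ entries of $s$. The density of a corner of a Haar orthogonal matrix (Eaton, 1989) shows that under $\mathbb P_0$ their joint density is proportional to

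$$\det(H)^{(RN-n'-1)/2}\det(I-H-zz^{\mathsf T})^{(\delta N-n'-2)/2}.$$

Substitute $H=RI+\Xi/\sqrt N$ and $z=y/\sqrt N$. On the ball $\|\Xi\|_F^2+\|y\|^2\le Cn^2$, Taylor expansion gives the log density

$$\text{const}-\frac{\mathrm{tr}\,\Xi^2}{4R\delta}-\frac{\|y\|^2}2+O(n^3/\sqrt N).$$

By Markov's inequality, the ball has probability at least $0.9$ under both this law and the corresponding Gaussian law. For $c<1/7$, the true density on the ball is therefore at least half the Gaussian density.

By Carbery & Wright (2001), a Gaussian polynomial of degree at most $2n$ exceeds $(Cn)^{-2n}$ times its $L^2$ norm in absolute value with probability at least $0.9$. So our quadratic form is at least $(Cn)^{-Cn}$ times its Gaussian counterpart. By tracelessness and Wick's formula, that counterpart equals

$$\sum_{d+j=n}d!\,(2j)!\,(2R\delta)^dN^{-d-2j}\|A_{d,j}\|^2.$$

This proves Eq. 13.

**D) The mean under the attack.** Given $B$, the tensor $\mathbb E_1[Z_{d,j}\mid B]$ is invariant under $O(\mathbb R^G)\times O(\mathbb R^B)$. It is thus a combination of pairings $\pi$ of the $2n$ indices in which each pair carries $P_G$ or $P_B$. Against a traceless tensor we may replace $P_B$ by $\Delta$ and $P_G$ by $-\Delta$. Therefore

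$$\mathbb E_1\langle A_{d,j},Z_{d,j}\rangle=\sum_\pi c_\pi\langle A_{d,j},\mathbb E_B\Delta^\pi\rangle,\tag{14}$$

where $\Delta^\pi$ carries $\Delta$ on every pair. For an independent copy $B'$, Hoeffding's inequality for sampling without replacement gives

$$\|\mathbb E_B\Delta^\pi\|^2=k^n\,\mathbb E\big(|B\cap B'|-\alpha^2M\big)^n\le(Cn)^{n}\big(N/\sqrt M\big)^n.\tag{15}$$

To extract $c_\pi$, fix $B$ and choose distinct coordinate vectors $x_u\in\mathbb R^B$ and $y_u\in\mathbb R^G$ for each pair $u$ of $\pi$. Let $z_u=x_u+\mathrm i\,y_u$. Then $z_u^{\mathsf T}P_Bz_{u'}=\mathbb 1\{u=u'\}=-z_u^{\mathsf T}P_Gz_{u'}$. Inserting $z_u$ into both slots of pair $u$ therefore isolates $c_\pi$. Thus $c_\pi$ is the conditional expectation of a product of $d$ factors $z_u^{\mathsf T}Qz_{u'}$ and $2j$ factors $z_u^{\mathsf T}s$, in which each $z_u$ appears twice. By symmetry it does not depend on $B$.

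**E) Cumulants.** Expand this expectation into joint cumulants over clusters of factors. By the symmetry $z_u\mapsto-z_u$, a cumulant vanishes unless each $z_u$ appears in its cluster twice or not at all. Such a cluster has $d'$ factors involving $Q$ and an even number $2j'$ involving $s$. If $j'=0$ the cumulant vanishes as well, since $P$ is exactly generic and its law is invariant under the rotation $z_u\mapsto e^{\mathrm it}z_u$.

For the remaining clusters, put $r=d'+2j'$. We show that

$$|\mathrm{cum}|\le(Cr)^{Cr}N^{1-r},\qquad\text{with an extra factor }N^{-1/2}\text{ if }j'=1\text{ and }d'\le1.\tag{16}$$

Write $P=W(W^{\mathsf T}W)^{-1}W^{\mathsf T}$ with $W$ standard Gaussian. Each factor is then a function of the Gaussian vector $(W,g_1,g_2)$. Let $W_G$ consist of the rows of $W$ belonging to $G$, and define

$$\Lambda=\max\Big\{1,\frac{\|W\|_{op}}{\sqrt N},\frac{\sqrt N}{\sigma_{\min}(W_G)},\frac{\|g_1\|+\|g_2\|}{\sqrt N},\frac{\sqrt N}{\|\tilde s\|}\Big\}.$$

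We have $\mathbb E\Lambda^t\le C^t$ for $1\le t\le c'N$, for some $c'>0$. For all entries except the last, this follows from standard Gaussian estimates, because $\gamma>R$ makes $W_G$ proportionally tall. For the last, $K$ has $\alpha N$ eigenvalues that are at least $\sigma_{\min}(W_G)^2/\|W\|_{op}^2$, and $\omega(K)\succeq c_0K^2$. Given $W$, the variable $\|\tilde s\|^2$ therefore dominates $c_0(\sigma_{\min}(W_G)/\|W\|_{op})^4$ times a $\chi^2_{\alpha N}$ variable.

Around any point, each factor extends to a holomorphic function, bounded by a constant, on a complex ball of radius $\sqrt N/(C\Lambda^C)$. By Cauchy's estimate, its $\ell$-th derivative has norm at most $(C\ell\Lambda^C/\sqrt N)^\ell$ as a multilinear form.

We now use the tree formula (Brydges & Kennedy, 1987; Abdesselam & Rivasseau, 1995). It writes the joint cumulant of $r$ functions of a Gaussian vector as a sum over the $r^{r-2}$ trees on those functions. The term for a tree is an average, over correlated copies of the Gaussian vector, of the functions' derivatives contracted along the edges. Each function is differentiated once per incident edge. The formula applies here by Sobolev approximation, since our functions are smooth off a set of codimension at least two and their derivatives have the moments just described.

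Contracting from the leaves bounds each term by the product of the multilinear norms. The degrees in a tree sum to $2(r-1)$. Hölder's inequality now gives the general bound in Eq. 16.

For the extra factor, note that all factors are centered. The cumulants with $j'=1$ and $d'\le1$ are thus

$$\mathbb E(z^{\mathsf T}s)^2,\qquad\mathbb E(z^{\mathsf T}Qz')(z^{\mathsf T}s)(z'^{\mathsf T}s),\qquad\mathbb E(z^{\mathsf T}Qz)(z'^{\mathsf T}s)^2,$$

where $z,z'$ are distinct vectors $z_u$. By invariance we may replace the coordinate vectors by random orthonormal vectors in $\mathbb R^B$ and $\mathbb R^G$. Then $\mathbb Ezz^{\mathsf T}=\Delta_0:=\Delta/(\alpha\gamma N)$. For a random orthonormal pair in dimension $t$,

$$\mathbb E\,x\otimes x\otimes x'\otimes x'=\frac{(t+1)\,I\otimes I-\text{(the two other pairings)}}{t(t-1)(t+2)}.$$

Also $\mathrm{tr}(P_BQ)=-\mathrm{tr}(P_GQ)=O(1)$ in $L^2$. The three cumulants therefore equal

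$$\mathbb E\,s^{\mathsf T}\Delta_0s,\qquad\mathbb E\,s^{\mathsf T}\Delta_0Q\Delta_0s+O(N^{-3}),\qquad\mathbb E\big[\mathrm{tr}(\Delta_0Q)\,s^{\mathsf T}\Delta_0s\big]+O(N^{-3}).$$

By Eq. 12 these are $O(N^{-3/2})$, $O(N^{-5/2})$ and $O(N^{-5/2})$. This completes the proof of Eq. 16.

**F) Summation.** Insert Eqs. 13, 15 and 16 into Eq. 14. There are at most $(Cn)^{Cn}$ pairings and partitions into clusters. Apart from factors of this size, a cluster with $n_1=d'+j'$ contributes

$$N^{d'/2+j'}\cdot\big(N/\sqrt M\big)^{n_1/2}\cdot N^{1-d'-2j'}=N^{1-j'/2}M^{-n_1/4},$$

with an extra $N^{-1/2}$ when $j'=1$ and $n_1\le2$.

Let $\chi=k^2/M$, so that $M^{-1}\le\chi\le M^{-2\varepsilon_0}$. If $j'\ge2$ or $n_1\le2$, the contribution is at most $M^{-n_1/4}$. Otherwise it equals $\chi^{1/4}M^{-(n_1-3)/4}$. In both cases it is at most $\chi^{n_1/12}$. The values $n_1$ sum to $n$ over the clusters, so

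$$|\mathbb E_1F-\mathbb E_0F|\le\sqrt{\mathrm{Var}_0F}\sum_{1\le n\le M^c}(Cn)^{Cn}\chi^{n/12}.$$

For sufficiently small $c>0$ and large $M$, the sum is at most $M^{-c}$. □
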